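\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bd}{\bs{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

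\title{Optimal tracking with forward gradients\\ under the proximal Polyak-{\L}ojasiewicz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward-mode automatic differentiation supplies one directional derivative per pass. This paper determines how well $\ell\le m$ such passes per round can track the minimisers of a time-varying nonconvex composite cost on $\R^m$. The costs satisfy the proximal Polyak-{\L}ojasiewicz condition with constant $\mu$ and condition number $\kappa$, and their two parts together drift upwards by at most $\eta$ per round. For $\kappa\ge2$ and $m$ at least a constant multiple of $\log\kappa$, we show that the optimal asymptotic sub-optimality gap is $\Theta(\eta\kappa m/\ell)$ and the optimal squared tracking error is $\Theta(\eta\kappa m/(\mu\ell))$. The upper bound extends the tracking theorem of Mafakheri, Shames and Manton from smooth costs to arbitrary convex regularisers and constraints. It has neither the gradient bounds nor the error floor of their proximal result. The lower bound holds for every randomised algorithm, already for smooth costs. We also prove that a one-sided drift bound on the total cost alone admits no such guarantee.
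\end{abstract}

\section{Introduction}
Training a large model usually requires gradients, and these are usually obtained by backpropagation. When the backward pass is too expensive, one can use the forward mode of automatic differentiation instead \citep{baydin2022}. For a function $g:\R^m\to\R$, a point $\x$ and a direction $\bu$, one forward pass returns $g(\x)$ and $\ip{\nabla g(\x)}{\bu}$. The \emph{forward gradient}
\begin{align}
\ip{\nabla g(\x)}{\bu}\,\bu
\end{align}
has mean $\nabla g(\x)$ whenever $\E\,\bu\bu^T=I_m$.

Cheap derivatives matter most when the cost changes before a full gradient can be computed. \citet{msm2022} studied this situation for the sequence of problems
\begin{align}\label{problem}
\min_{\x\in\R^m}\ \{\cL_k(\x):=g_k(\x)+h_k(\x)\},\qquad k=0,1,\dots,
\end{align}
where $g_k$ is $\beta$-smooth, $h_k$ is convex, and the solver can afford $\ell$ forward passes in each round. They assume the (proximal) Polyak-{\L}ojasiewicz (PL) condition with constant $\mu$, which suits over-parameterised systems better than convexity does \citep{liu2022}. Let $\kappa=\beta/\mu$, and let $\eta$ bound the upward drift of $\cL_k-\cL_k^*$ in one round.

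Their main theorem treats $h_k=0$. It gives an asymptotic gap of $\mathcal O(\eta\kappa m/\ell)$ and a squared distance to the minimisers of $\mathcal O(\eta\kappa m/(\mu\ell))$ for $\ell\le m$. For $h_k\neq0$ they assume in addition that $\|\nabla g_k\|\le c_1$ and $\|\partial h_k\|\le c_2$, and their bound on the gap is of order
\begin{align}\label{oldprox}
\frac{1}{1-(1-1/\kappa)^\ell}\left(\eta+\frac{c_1(c_1+c_2)\sqrt m}{\beta}\right).
\end{align}
This remains positive when the cost does not move at all. The reason is that $\nabla g_k$ need not vanish at a minimiser, so the variance of the forward gradient need not vanish either.

Two questions follow. Does the smooth guarantee extend to the full problem \eqref{problem}? Can a different use of the $\ell$ passes do better? Our contributions are as follows:
\begin{itemize}
\item We give a method for \eqref{problem} whose expected gap converges linearly to at most $\eta(1+(2\kappa+1)m/\ell)$ (Theorem~\ref{upper}). The function $h_k$ may be non-separable, time-varying and infinite-valued. No bound on gradients, subgradients or their variation is assumed. We also obtain a dynamic regret bound and a high-probability version (Corollary~\ref{hp}).
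\item We prove that every randomised algorithm has gap $\Omega(\eta\kappa m/\ell)$ and squared tracking error $\Omega(\eta\kappa m/(\mu\ell))$ on some sequence with $h_k=0$ (Theorem~\ref{lower}). This holds for $\ell\le m$, $\kappa\ge2$ and $m\ge C_0\log\kappa$. In this range the smooth and the composite problems therefore have the same minimax error up to an absolute constant.
\item Theorem~\ref{upper} bounds the upward drifts of $g_k$ and $h_k$ separately. We show that a bound on the upward drift of their sum is not enough for any algorithm (Theorem~\ref{sum}).
\end{itemize}

Section~\ref{related} reviews earlier work and Section~\ref{prelim} collects definitions and two lemmas. Section~\ref{main} presents the three theorems and proves the first. Section~\ref{example} works through an example and Section~\ref{conclusion} concludes. The remaining proofs are in the appendices.

\section{Related works}\label{related}
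\emph{Static cost functions:} Random directional derivatives were analysed by \citet{nesterov2017}, and random orthogonal directions by \citet{kozak2021}. The proximal PL condition is due to \citet{karimi2016}. Under this condition, \citet{farzin2024} prove convergence of a projected random-direction method to a neighbourhood whose size depends on the variance. For a fixed composite cost it is known that the variance can be removed, by querying every coordinate or by keeping a gradient memory \citep{hanzely2018,di2024,rando2025,zhangtang2026}. The additional difficulty here is that stored derivatives belong to earlier costs.

\emph{Time-varying cost functions:} The closest work is \citet{msm2022}, whose model we use. Drift in function values is also the measure used by \citet{besbes2015}, and by \citet{liu2017} for tracking with random coordinate descent. \citet{kim2021} and \citet{pun2023} treat online proximal gradient methods under the proximal PL condition, with the gradient error as a separate term in the bounds. \citet{robert2026a,robert2026b} give stationarity guarantees for online direct search on smooth costs, and \citet{hallak2026} studies stationarity regret for composite costs with full gradients. Holding a decision fixed over a block of rounds is a standard device in online learning. What we add is that the resulting gradient error can be charged to the unused part of a one-sided drift allowance (Lemma~\ref{slack}).

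\emph{Lower bounds:} \citet{yue2023} show that minimising a fixed PL function takes $\Omega(\kappa\log(1/\epsilon))$ gradients. Hiding a chain of random directions, and comparing the oracle with a truncated one, are techniques of \citet{woodworth2016} and \citet{carmon2020}. \citet{dorn2026} and \citet{xia2026} obtain a factor of the dimension in static problems by reducing each scalar answer to linear measurements of a hidden direction. We use all of these ideas. Our chain, however, has constant length, and each of our costs can be minimised exactly with $\mathcal O(m)$ queries. The factor $\kappa$ comes from the motion of the costs. We know of no earlier lower bound matching the tracking theorem of \citet{msm2022}.

\section{Notation and Preliminaries}\label{prelim}
Norms are Euclidean, $\pi_V$ is the orthogonal projection onto a subspace $V$, and $t_+=\max\{t,0\}$. We write $\cL^*$ for the infimum of $\cL$, $\cX^*$ for its set of minimisers and $F=\cL-\cL^*$ for its gap. A subscript $k$ refers to round $k$. The point $\prox_{\alpha h}(\x)$ is the minimiser of $h+\|\cdot-\x\|^2/(2\alpha)$. A function $g$ is $\beta$-smooth if $\nabla g$ is $\beta$-Lipschitz on $\R^m$. It then satisfies the descent lemma, $g(\x+\bd)\le g(\x)+\ip{\nabla g(\x)}{\bd}+\frac\beta2\|\bd\|^2$.

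\begin{definition}[\citealp{karimi2016}]\label{ppl}
Let $g$ be $\beta$-smooth, let $h:\R^m\to\R\cup\{+\infty\}$ be proper, closed and convex, and let $\cL=g+h$ be bounded below. Put
\begin{align*}
\cD_h(\x,\beta):=-2\beta\min_{\bd}\Big\{\ip{\nabla g(\x)}{\bd}+\frac\beta2\|\bd\|^2+h(\x+\bd)-h(\x)\Big\}.
\end{align*}
We call $\cL$ $(\beta,\mu)$-proximal PL if $\frac12\cD_h(\x,\beta)\ge\mu F(\x)$ for all $\x\in\dom h$.
\end{definition}
For $h=0$ this is the PL condition $\frac12\|\nabla\cL\|^2\ge\mu F$.

\begin{definition}
A query $(\x,\bu)\in\R^m\times\R^m$ in round $k$ returns $g_k(\x)$ and $\ip{\nabla g_k(\x)}{\bu}$. An $\ell$-query algorithm starts from a point $\x_0\in\dom h_0$. In round $k$ it is given $h_k$, makes $\ell$ queries and outputs $\x_{k+1}$. Its queries and outputs are arbitrary measurable functions of its random seed and of all it has seen.
\end{definition}
The costs are fixed before the algorithm runs, and $\x_k$ is judged against $\cL_k$. The next two lemmas are forms of standard facts about quadratic growth and inexact proximal steps (compare \citealp{karimi2016,kim2021}). Appendices~\ref{app:qg} and~\ref{app:step} prove them with the constants we need.

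\begin{lemma}\label{qg}
If $\cL$ is $(\beta,\mu)$-proximal PL, then $\cX^*\ne\emptyset$ and $\frac\mu2\dist(\x,\cX^*)^2\le F(\x)$ for all $\x$.
\end{lemma}

\begin{lemma}\label{step}
Let $\cL$ be $(\beta,\mu)$-proximal PL, $0<\alpha\le1/\beta$, $\x\in\dom h$ and $\bs s\in\R^m$. Then
\begin{align*}
F\big(\prox_{\alpha h}(\x-\alpha\bs s)\big)\le(1-\alpha\mu)F(\x)+\frac\alpha2\|\bs s-\nabla g(\x)\|^2 .
\end{align*}
\end{lemma}

\section{Time-varying optimisation using forward gradients}\label{main}
We work under two assumptions.

\begin{assumption}[Proximal PL condition]\label{as:pl}
Every $\cL_k=g_k+h_k$ is $(\beta,\mu)$-proximal PL.
\end{assumption}

\begin{assumption}[One-sided drift]\label{as:drift}
There are real numbers $\eta_k^g$ and $\eta_k^h$ such that $g_{k+1}\le g_k+\eta_k^g$ and $h_{k+1}\le h_k+\eta_k^h$ on $\R^m$, and
\begin{align*}
\eta_k:=\eta_k^g+\eta_k^h+\cL_k^*-\cL_{k+1}^*\le\eta\qquad\text{for all }k.
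\end{align*}
\end{assumption}
It follows that $F_{k+1}\le F_k+\eta_k$, that $\eta_k\ge0$, and that $\dom h_k\subseteq\dom h_{k+1}$.

\begin{remark}
If $h_k=0$, or if $h_k$ is any fixed real-valued regulariser, Assumption~\ref{as:drift} is implied by the drift assumption of \citet{msm2022}. In their notation $\eta=\eta_0+\eta^*$, where $\eta^*$ bounds $\cL_k^*-\cL_{k+1}^*$ as in their proof. The costs may fall arbitrarily fast, so consecutive gradients may be arbitrarily far apart.
\end{remark}

\subsection{Convergence of proximal forward-gradient sweeps}
The method divides its queries into consecutive \emph{sweeps} of $m$ queries, ignoring the boundaries between rounds. Query $i\in\{1,\dots,m\}$ of sweep $j\ge1$ thus takes place in round
\begin{align*}
k(j,i)=\lfloor((j-1)m+i-1)/\ell\rfloor .
\end{align*}
Put $k_j=k(j,m)$, $k_0=0$ and $\y_0=\x_0$. For sweep $j$, draw an orthonormal basis $\bu_1,\dots,\bu_m$, independently of the past, such that $\E\,\bu_i\bu_i^T=I_m/m$ for every $i$. One choice is the coordinate vectors in cyclic order from a uniformly random start. Then set
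\begin{align}\label{alg}
\bs s_j=\sum_{i=1}^m\ip{\nabla g_{k(j,i)}(\y_{j-1})}{\bu_i}\,\bu_i,\qquad
\y_j=\prox_{\alpha h_{k_j}}(\y_{j-1}-\alpha\bs s_j).
\end{align}
The output is $\x_k=\y_{J(k)}$, where $J(k)=\lfloor k\ell/m\rfloor$ is the number of sweeps completed before round $k$. With coordinate directions the method stores two vectors and makes one proximal step per $m$ queries.

The terms of $\bs s_j$ come from different costs. The following lemma shows that their gradients at a point can differ substantially only if the gap at that point has ended well below what the drift allows.

\begin{lemma}\label{slack}
Let Assumptions~\ref{as:pl} and~\ref{as:drift} hold. For $i\le k$ and $\x\in\dom h_i$, define
\begin{align*}
\Psi_{i,k}(\x)=F_i(\x)+\sum_{r=i}^{k-1}\eta_r-F_k(\x).
\end{align*}
Then $\|\nabla g_t(\x)-\nabla g_k(\x)\|^2\le4\beta\,\Psi_{i,k}(\x)$ for all $i\le t\le k$.
\end{lemma}
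\begin{proof}
The function $\psi=g_t-g_k+\sum_{r=t}^{k-1}\eta_r^g$ is non-negative and $2\beta$-smooth on $\R^m$. By the descent lemma,
\begin{align*}
0\le\psi\Big(\x-\frac{\nabla\psi(\x)}{2\beta}\Big)\le\psi(\x)-\frac{\|\nabla\psi(\x)\|^2}{4\beta}.
\end{align*}
Moreover, $\Psi_{t,k}(\x)-\psi(\x)=h_t(\x)-h_k(\x)+\sum_{r=t}^{k-1}\eta_r^h\ge0$ and $\Psi_{i,k}(\x)-\Psi_{t,k}(\x)=\Psi_{i,t}(\x)\ge0$.
\end{proof}

\begin{theorem}\label{upper}
Let Assumptions~\ref{as:pl} and~\ref{as:drift} hold and let $\ell\ge1$. Run \eqref{alg} with $\alpha=1/(2\beta+\mu)$, and put
\begin{align*}
\rho=1-\frac1{2\kappa+1},\qquad\Lambda=1+(2\kappa+1)\frac m\ell .
\end{align*}
Then, for every $k$,
\begin{align}\label{track}
\frac\mu2\,\E\dist(\x_k,\cX_k^*)^2\le\E F_k(\x_k)\le\Lambda\eta+\rho^{\lfloor k\ell/m\rfloor}F_0(\x_0),
\end{align}
and, for every $K$,
\begin{align}\label{regret}
\sum_{k=0}^{K}\E F_k(\x_k)\le\Lambda\Big(F_0(\x_0)+\sum_{k=0}^{K-1}\eta_k\Big).
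\end{align}
\end{theorem}
\begin{proof}
Condition on $\y=\y_{j-1}$ and write $\Psi=\Psi_{k_{j-1},k_j}(\y)$. The vectors $\bb_i=\nabla g_{k(j,i)}(\y)-\nabla g_{k_j}(\y)$ do not depend on the basis of sweep $j$. Since $k_{j-1}\le k(j,i)\le k_j$, Lemma~\ref{slack} gives $\|\bb_i\|^2\le4\beta\Psi$. By orthonormality,
\begin{align}\label{error}
\|\bs s_j-\nabla g_{k_j}(\y)\|^2=\sum_{i=1}^m\ip{\bb_i}{\bu_i}^2 ,
\end{align}
and the conditional mean of this sum is $\frac1m\sum_i\|\bb_i\|^2\le4\beta\Psi$. The step-size satisfies $1-\alpha\mu=2\alpha\beta=\rho$. Applying Lemma~\ref{step} to $\cL_{k_j}$ therefore gives
\begin{align}\label{rec}
\E\{F_{k_j}(\y_j)\mid\y_{j-1}\}\le\rho F_{k_j}(\y)+\rho\Psi
=\rho\Big(F_{k_{j-1}}(\y_{j-1})+\sum_{i=k_{j-1}}^{k_j-1}\eta_i\Big).
\end{align}

We iterate \eqref{rec} up to $j=J(k)$ and use $F_{i+1}\le F_i+\eta_i$ for $k_{J(k)}\le i<k$. Since $k_{j-1}\le i<k_j$ implies $J(i+1)=j-1$, the drift $\eta_i$ receives the weight $\rho^{J(k)-J(i+1)}$. Also $J(k)-J(i+1)\ge J(k-i-1)$. Hence
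\begin{align}\label{conv}
\E F_k(\x_k)\le\rho^{J(k)}F_0(\x_0)+\sum_{i=0}^{k-1}\rho^{J(k-i-1)}\eta_i .
\end{align}
Exactly $\lceil(j+1)m/\ell\rceil$ integers $t\ge0$ satisfy $J(t)\le j$. Writing $\rho^{J(t)}=(1-\rho)\sum_{j\ge J(t)}\rho^j$, we obtain
\begin{align*}
\sum_{t\ge0}\rho^{J(t)}=(1-\rho)\sum_{j\ge0}\rho^j\Big\lceil\frac{(j+1)m}\ell\Big\rceil\le1+\frac{m}{\ell(1-\rho)}=\Lambda .
\end{align*}
Now \eqref{track} follows from \eqref{conv} and Lemma~\ref{qg}, and \eqref{regret} follows by summing \eqref{conv} over $k$.
\end{proof}

In high dimension the same bounds hold along the trajectory for an exponentially long time.

\begin{corollary}\label{hp}
Under the same assumptions, let each basis be the columns of a Haar-distributed matrix in $SO(m)$, and take $\alpha=1/(8\beta+\mu)$. Replace $2\kappa+1$ by $8\kappa+1$ in $\rho$ and $\Lambda$. With probability at least $1-J(K)e^{-(m-2)/24}$, the bound \eqref{track} for all $k\le K$ and the bound \eqref{regret} hold without expectations.
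\end{corollary}
\begin{proof}
A function on $SO(m)$ that is $L$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-(m-2)t^2/(24L^2)}$ \citep[Theorem~5.17]{meckes2019}. The square root of \eqref{error} has Lipschitz constant and mean at most $\sqrt{4\beta\Psi}$. So \eqref{error} is at most $16\beta\Psi$, except with probability $e^{-(m-2)/24}$. On that event \eqref{rec} holds without expectation, because now $1-\alpha\mu=8\alpha\beta=\rho$. A union bound over the $J(K)$ sweeps completes the proof.
\end{proof}

\begin{remark}
For $\eta=0$, Theorem~\ref{upper} gives linear convergence to zero, in contrast with \eqref{oldprox}. For $h_k=0$, iterating the one-step inequality of \citet{msm2022} gives the asymptotic gap $\eta(1+\kappa(m+4)/\ell)$ for their method. Our constant is about twice theirs. The next theorem shows that the order cannot be improved in either setting.
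\end{remark}

\subsection{A lower bound for all algorithms}

\begin{theorem}\label{lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\beta,\mu,\eta>0$, $\kappa=\beta/\mu\ge2$, $m\ge C_0\log\kappa$ and $1\le\ell\le m$. For every $\ell$-query algorithm there are $\beta$-smooth, $\mu$-PL costs $\cL_k$ with $h_k=0$, $\cL_k^*=0$, unique minimisers $\x_k^*$ and $\sup_{\x}|\cL_{k+1}(\x)-\cL_k(\x)|\le\eta$, such that
\begin{align*}
\limsup_{K\to\infty}\frac1K\sum_{k<K}\E F_k(\x_k)\ge c_0\frac{\eta\kappa m}{\ell},\qquad
\limsup_{K\to\infty}\frac1K\sum_{k<K}\E\|\x_k-\x_k^*\|^2\ge c_0\frac{\eta\kappa m}{\mu\ell}.
\end{align*}
In particular, the same bounds hold for $\limsup_k\E F_k(\x_k)$ and $\limsup_k\E\|\x_k-\x_k^*\|^2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The cost is a radial bowl into which a valley has been cut. The valley starts at the origin, makes a fixed number of turns, and then runs straight to the minimiser. Away from the origin it occupies an exponentially small fraction of each sphere, so an algorithm can find it only by following it from its entrance.

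The entrance is shallow, and the drift allowance suffices to redraw it in $\mathcal O(m/\ell)$ rounds. This is faster than any algorithm can follow it. Meanwhile the straight part is lengthened at the permitted rate. The PL condition allows this to continue for about $\kappa m/\ell$ rounds, after which the valley has depth of order $\eta\kappa m/\ell$.

\subsection{Drift of the total cost}
When $\ell\ge m$, an exact gradient is available in every round, and Lemma~\ref{step} gives tracking under the single condition $F_{k+1}\le F_k+\eta$. With fewer queries this condition cannot replace Assumption~\ref{as:drift}.

\begin{theorem}\label{sum}
Suppose that $2\ell\le m-2$, or that $\ell\le m-2$ and queries return only the directional derivative. For every $K\ge1$ and every $\ell$-query algorithm started at $\x_0=\bs0$, there are $(1,1)$-proximal PL costs with real-valued $h_k$ such that $\cL_{k+1}\le\cL_k$ on $\R^m$, all the $\cL_k$ have the same minimum value and the same unique minimiser $\x^*$, and
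\begin{align*}
F_0(\x_0)\le\frac12,\qquad\E\|\x_K-\x^*\|^2\ge\frac15 .
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:sum}. These costs satisfy $F_{k+1}\le F_k$. So if only the drift of the sum is bounded, no algorithm has a guarantee of the form $C\eta+\epsilon_kF_0(\x_0)$ with $\epsilon_k\to0$, however $C$ and $\epsilon_k$ depend on $m$, $\ell$, $\beta$ and $\mu$.

\begin{remark}\label{bounded}
The bound \eqref{oldprox} assumes only a drift bound on the sum, but it also assumes bounded gradients and subgradients. If these bounds hold on all of $\R^m$, then the proximal PL condition forces each $\cL_k$ to be constant (Appendix~\ref{app:bounded}). It is therefore important that Theorem~\ref{upper} does without them.
\end{remark}

\section{Illustrative Example}\label{example}
We show that the plain proximal forward-gradient iteration has an error floor, so that a change of method was needed. Let $m\ge2$ and $\|\bs a\|=1$, and take the fixed cost
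\begin{align*}
g(\x)=\tfrac12\|\x\|^2+\ip{\bs a}{\x},\qquad h(\x)=\|\x\| .
\end{align*}
Here $\beta=\mu=1$, $\eta=0$ and $\x^*=\bs0$. Consider $\x_{k+1}=\prox_{\gamma h}(\x_k-\gamma\ip{\x_k+\bs a}{\bu}\bu)$, with a fresh $\bu\sim\mathcal N(\bs0,I_m)$ in each round and any constant $\gamma>0$.

Separating the length and the direction of $\bu$ gives
$\E\{|\ip{\bb}{\bu}|\,\|\bu\|\}=m\,\E|\ip{\bb}{\bu}|/\E\|\bu\|\ge\vartheta\|\bb\|$, where $\vartheta=\sqrt{2m/\pi}>1$. The proximal map shortens a vector by at most $\gamma$. Hence
\begin{align*}
\E\|\x_{k+1}\|\ge\gamma\vartheta(1-\E\|\x_k\|)-\E\|\x_k\|-\gamma,
\qquad\text{so}\qquad
\limsup_{k\to\infty}\E\|\x_k\|\ge\frac{\gamma(\vartheta-1)}{2+\gamma\vartheta}>0 .
\end{align*}
With the same single query per round, the method \eqref{alg} satisfies $\E\|\x_k\|^2\le2(2/3)^{\lfloor k/m\rfloor}F(\x_0)$.

\section{Conclusion}\label{conclusion}
We have determined, up to absolute constants, the best tracking error attainable with $\ell\le m$ forward passes per round under the proximal PL condition. Randomised sweeps attain it for every convex regulariser, and no algorithm does better even without one. The constants in the lower bound have not been optimised. That bound does not cover $\ell>m$, where full gradients are affordable, nor $\kappa<2$, nor dimensions below $C_0\log\kappa$. The upper bound holds in all of these cases.

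\begin{thebibliography}{99}
\bibitem[Baydin et~al.(2022)]{baydin2022} A.~G. Baydin, B.~A. Pearlmutter, D.~Syme, F.~Wood and P.~Torr. Gradients without backpropagation. arXiv:2202.08587, 2022.
\bibitem[Besbes et~al.(2015)]{besbes2015} O.~Besbes, Y.~Gur and A.~Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 63(5):1227--1244, 2015.
\bibitem[Carmon et~al.(2020)]{carmon2020} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem[Dasgupta and Gupta(2003)]{dasgupta2003} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures \& Algorithms}, 22(1):60--65, 2003.
\bibitem[Di et~al.(2024)]{di2024} H.~Di, H.~Ye, Y.~Zhang, X.~Chang, G.~Dai and I.~W. Tsang. Double variance reduction: A smoothing trick for composite optimization problems without first-order gradient. arXiv:2405.17761, 2024.
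\bibitem[Dorn et~al.(2026)]{dorn2026} Y.~Dorn, D.~Dvinskikh, T.~Loginov, O.~Osmanov, A.~Shestakov, N.~Tupitsa and A.~Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
\bibitem[Farzin and Shames(2024)]{farzin2024} A.~A. Farzin and I.~Shames. Minimisation of Polyak-{\L}ojasewicz functions using random zeroth-order oracles. arXiv:2405.09106, 2024.
\bibitem[Hallak(2026)]{hallak2026} N.~Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.
\bibitem[Hanzely et~al.(2018)]{hanzely2018} F.~Hanzely, K.~Mishchenko and P.~Richt\'arik. SEGA: Variance reduction via gradient sketching. In \emph{NeurIPS}, 2018.
\bibitem[Karimi et~al.(2016)]{karimi2016} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. In \emph{ECML PKDD}, pages 795--811, 2016.
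\bibitem[Kim et~al.(2021)]{kim2021} S.~Kim, L.~Madden and E.~Dall'Anese. Online stochastic gradient methods under sub-Weibull noise and the Polyak-{\L}ojasiewicz condition. arXiv:2108.03285, 2021.
\bibitem[Kozak et~al.(2021)]{kozak2021} D.~Kozak, S.~Becker, A.~Doostan and L.~Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. \emph{Computational Optimization and Applications}, 79:339--368, 2021.
\bibitem[Liu et~al.(2022)]{liu2022} C.~Liu, L.~Zhu and M.~Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. \emph{Applied and Computational Harmonic Analysis}, 59:85--116, 2022.
\bibitem[Liu et~al.(2017)]{liu2017} J.~Liu, J.~Mare\v{c}ek, A.~Simonetto and M.~Tak\'a\v{c}. A coordinate-descent algorithm for tracking solutions in time-varying optimal power flows. arXiv:1710.07119, 2017.
\bibitem[Mafakheri et~al.(2022)]{msm2022} B.~Mafakheri, I.~Shames and J.~H. Manton. First order online optimisation using forward gradients in over-parameterised systems. arXiv:2211.15825, 2022.
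\bibitem[Meckes(2019)]{meckes2019} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[Nesterov and Spokoiny(2017)]{nesterov2017} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17(2):527--566, 2017.
\bibitem[Pun et~al.(2023)]{pun2023} Y.-M. Pun, F.~Farokhi and I.~Shames. Distributionally time-varying online stochastic optimization under Polyak-{\L}ojasiewicz condition with application in conditional value-at-risk statistical learning. arXiv:2309.09411, 2023.
\bibitem[Rando et~al.(2025)]{rando2025} M.~Rando, C.~Traor\'e, C.~Molinari, L.~Rosasco and S.~Villa. A proximal stochastic variance reduced zeroth-order algorithm using structured finite-differences. arXiv:2506.23758, 2025.
\bibitem[Robert and Bianchin(2026a)]{robert2026a} G.~Robert and G.~Bianchin. Direct search methods for online nonconvex optimization under inexact bandit feedback. arXiv:2608.08979, 2026.
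\bibitem[Robert and Bianchin(2026b)]{robert2026b} G.~Robert and G.~Bianchin. A one-point direct-search method for online nonconvex optimization with zeroth-order feedback. arXiv:2612.32196, 2026.
\bibitem[Woodworth and Srebro(2016)]{woodworth2016} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem[Xia and Yuan(2026)]{xia2026} Y.~Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem[Yue et~al.(2023)]{yue2023} P.~Yue, C.~Fang and Z.~Lin. On the lower bound of minimizing Polyak-{\L}ojasiewicz functions. In \emph{COLT}, 2023.
\bibitem[Zhang and Tang(2026)]{zhangtang2026} S.~Zhang and Y.~Tang. ZIVR: An incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{qg}}\label{app:qg}
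We use the argument of Ekeland's variational principle. Fix $\x\in\dom h$ and $0<\lambda<\sqrt{\mu/2}$. The function $\sqrt F+\lambda\|\cdot-\x\|$ is lower semicontinuous and coercive, so it has a minimiser $\z$. Then $\sqrt{F(\y)}\ge\sqrt{F(\z)}-\lambda\|\y-\z\|$ for all $\y$, and convexity of the square gives
\begin{align*}
F(\y)\ge F(\z)-2\lambda\sqrt{F(\z)}\,\|\y-\z\| .
\end{align*}
Take $\y=\z+t\bd$, use the convexity of $h$ and let $t\downarrow0$. This yields
\begin{align*}
\ip{\nabla g(\z)}{\bd}+h(\z+\bd)-h(\z)\ge-2\lambda\sqrt{F(\z)}\,\|\bd\|\qquad\text{for all }\bd .
\end{align*}
Hence $2\mu F(\z)\le\cD_h(\z,\beta)\le4\lambda^2F(\z)$, which forces $F(\z)=0$. Comparing $\z$ with $\x$ gives $\lambda\|\z-\x\|\le\sqrt{F(\x)}$. Let $\lambda\uparrow\sqrt{\mu/2}$. \qed

\section{Proof of Lemma \ref{step}}\label{app:step}
Put $Q(\bd)=\ip{\nabla g(\x)}{\bd}+\frac1{2\alpha}\|\bd\|^2+h(\x+\bd)-h(\x)$ and $\bs e=\bs s-\nabla g(\x)$. Let $\bar\bd$ attain the minimum in Definition~\ref{ppl}, and let $\bd_0=\alpha\beta\bar\bd$. Since $\alpha\beta\le1$ and $h$ is convex,
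\begin{align*}
Q(\bd_0)\le-\frac\alpha2\cD_h(\x,\beta)\le-\alpha\mu F(\x).
\end{align*}
The step $\bd=\prox_{\alpha h}(\x-\alpha\bs s)-\x$ minimises the $1/\alpha$-strongly convex function $Q+\ip{\bs e}{\cdot}$. Therefore
\begin{align*}
Q(\bd)\le Q(\bd_0)+\ip{\bs e}{\bd_0-\bd}-\frac1{2\alpha}\|\bd_0-\bd\|^2\le-\alpha\mu F(\x)+\frac\alpha2\|\bs e\|^2 .
\end{align*}
Finally, $F(\x+\bd)\le F(\x)+Q(\bd)$ by the descent lemma. \qed

\section{Proof of Theorem \ref{lower}}\label{app:lower}
Below, $C$ denotes an absolute constant whose value may change. Taking $C_0$ large ensures $m\ge1000$. Set
\begin{align*}
q=2000,\qquad n=\lfloor m/1000\rfloor,\qquad d=\lfloor m/6\rfloor,\qquad N=\max\{1,\lfloor n/\ell\rfloor\}.
\end{align*}
Then $\ell\le m\le qn$, $d\ge160n$ and $m/(4000\ell)\le N\le m/\ell$. Let $S$ be an integer with $4\le S\le\kappa$, to be chosen later, and put $\bar R=S+q+2$. Bounded $\kappa$ is treated at the end.

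\subsection{The profile}
For $r\ge0$, $c\in[-1,1]$ and $2\le R\le\bar R-1$, define
\begin{align*}
B(r)&=\int_0^r\max\{\min\{t,1\},t/\bar R\}\,dt, & a(r)&=r(1-r)_+^2,\\
A_R(r)&=\int_0^r\big(\min\{2t,2,R+1-t\}\big)_+\,dt, & \chi(c)&=(2c-1)_+^2,
\end{align*}
and
\begin{align*}
\varphi_R(r,c)=B(r)-a(r)c-A_R(r)\chi(c)+R-1 .
\end{align*}
Here $r$ will be the distance from the origin, and $c$ the cosine of the angle to the valley. The function $\varphi_R$ is non-increasing in $c$. The valley floor $V(r)=\varphi_R(r,1)$ has derivative $-(3r^2-3r+1)\le-1/4$ on $[0,1]$. Further,
\begin{align}\label{floor}
V(r)=R-r-\tfrac12\ \text{ on }[1,R-1],\qquad V(r)=\tfrac12(r-R)^2\ \text{ on }[R-1,R+1],
\end{align}
and $V$ increases beyond $R+1$. Thus $\varphi_R\ge0$, with equality only at $(R,1)$.

\begin{lemma}\label{profile}
For $r>0$ let $T=\sqrt{1-c^2}\,|\partial_c\varphi_R|/r$ and $\Gamma^2=(\partial_r\varphi_R)^2+T^2$. Then $\varphi_R\le C\bar R\,\Gamma^2$.
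\end{lemma}
\begin{proof}
\emph{Case $r\le1$.} Here $\varphi_R\le R$, and
\begin{align*}
\partial_r\varphi_R=r-a'(r)c-2r\chi(c),\qquad T=\sqrt{1-c^2}\,\big((1-r)^2+r\chi'(c)\big).
\end{align*}
These expressions are continuous on $[0,1]\times[-1,1]$ and contain no parameters. If $c=\pm1$, then $|\partial_r\varphi_R|=3r^2-3r+1>0$. If $|c|<1$ and $T=0$, then $r=1$ and $\chi(c)=0$, so $\partial_r\varphi_R=1$. By compactness, $\Gamma$ is bounded below by a positive absolute constant.

\emph{Case $1\le r\le R+1$.} Here $B'=1$, $0\le A_R'\le2$ and $\varphi_R\le2R$. Also $r\le A_R(r)\le2R$, because $A_R$ is concave and non-decreasing on this interval, with end values $1$ and $2R-1$. If $c\le3/4$, then $\partial_r\varphi_R=1-A_R'\chi\ge1/2$, which suffices. If $c\ge3/4$, then $\chi'\ge2$, so
\begin{align*}
T^2\ge4(1-c^2)\ge8c(1-c)=2(1-\chi).
\end{align*}
From $\varphi_R=V+A_R(1-\chi)$ we get $|V'|\le|\partial_r\varphi_R|+2\sqrt{1-\chi}\le\sqrt3\,\Gamma$. By \eqref{floor}, $V\le R(V')^2$. Hence $\varphi_R\le3R\Gamma^2+RT^2\le4R\Gamma^2$.

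\emph{Case $r\ge R+1$.} Here $\partial_r\varphi_R=B'=\max\{1,r/\bar R\}$, and $\varphi_R\le rB'+R\le2\bar R(B')^2$.
\end{proof}

\subsection{The moving valley}
Group the rounds into \emph{phases} of $N$ rounds, and the phases into \emph{episodes} of $2S$ phases. Fix six mutually orthogonal $d$-dimensional subspaces $E_{00},E_{01},E_{10},E_{11},E_0',E_1'$ of $\R^m$. Draw the following \emph{hidden vectors} independently and uniformly from the unit spheres of the indicated subspaces:
\begin{align*}
\bv_j^p\in E_{j\bmod2,\;p\bmod2}\quad(1\le j\le q,\ p\ge0),\qquad
\z^\tau\in E'_{\tau\bmod2}\quad(\tau\ge0).
\end{align*}
Let round $k=pN+i$, with $0\le i<N$, lie in episode $\tau$, and put $\theta=\pi i/(2N)$. Define
\begin{align*}
\bv_j(k)&=\cos\theta\,\bv_j^p+\sin\theta\,\bv_j^{p+1}\qquad(1\le j\le q),\\
\bv_{q+1}(k)&=\begin{cases}\cos\theta\,\z^\tau+\sin\theta\,\z^{\tau+1}&\text{in the last phase of the episode,}\\ \z^\tau&\text{otherwise.}\end{cases}
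\end{align*}
These are unit vectors. They satisfy $\bv_j(k)\perp\bv_{j+1}(k)$ and $\|\bv_j(k+1)-\bv_j(k)\|\le\pi/(2N)$.

Fix a smooth function $\zeta:[0,1]\to[0,\pi/2]$ that equals $0$ near $0$ and $\pi/2$ near $1$. Let $\bw_k(r)=\bv_1(k)$ for $r\le1$, let $\bw_k(r)=\bv_{q+1}(k)$ for $r\ge q+1$, and let
\begin{align*}
\bw_k(r)=\cos\zeta(r-j)\,\bv_j(k)+\sin\zeta(r-j)\,\bv_{j+1}(k)\qquad(j\le r\le j+1,\ 1\le j\le q).
\end{align*}
Finally, put $R_k=q+1+\dist(k/N,2S\mathbb Z)$ and
\begin{align*}
f_k(\x)=\varphi_{R_k}(r,c),\qquad\text{where}\quad r=\|\x\|,\quad\hat\x=\x/r,\quad c=\ip{\bw_k(r)}{\hat\x},
\end{align*}
with $f_k(\bs0)=R_k-1$. The function $f_k$ has minimum $0$, attained only at $R_k\bv_{q+1}(k)$.

\begin{lemma}\label{regular}
There is an absolute constant $C_1\ge1$ such that, for all values of the hidden vectors, $f_k$ is $C_1$-smooth, $f_k\le C_1\bar R\|\nabla f_k\|^2$ and $|f_{k+1}-f_k|\le C_1/N$.
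\end{lemma}
\begin{proof}
\emph{Smoothness.} The first two derivatives of $\bw_k$ are bounded and vanish outside $[1,q+1]$. Hence
\begin{align}\label{gradc}
\nabla c=\frac{\bw_k(r)-c\hat\x}{r}+\ip{\bw_k'(r)}{\hat\x}\,\hat\x
\end{align}
satisfies $\|\nabla c\|\le C/r$, and $\|\nabla^2c\|\le C/r^2$. We have $A_R\le r^2$, $A_R'\le2r$ and $B'\le r$, and the functions $A_R'$, $B'$ and $\chi'$ are $8$-Lipschitz. By the product rule, the gradient of $B(r)-A_R(r)\chi(c)$ is locally $C$-Lipschitz away from the origin and has norm at most $Cr$. It is therefore $C$-Lipschitz on $\R^m$. The remaining term is $a(r)c=(1-r)_+^2\ip{\bv_1(k)}{\x}$. Its gradient is continuous at the origin and locally $C$-Lipschitz elsewhere, so this term is also $C$-smooth.

\emph{PL condition.} By \eqref{gradc}, the component of $\nabla f_k$ orthogonal to $\x$ has norm $T$. The radial component is $\partial_r\varphi_{R_k}+\partial_c\varphi_{R_k}\ip{\bw_k'}{\hat\x}$. Since $\bw_k'\perp\bw_k$, we have $|\ip{\bw_k'}{\hat\x}|\le\|\bw_k'\|\sqrt{1-c^2}$. The second summand is thus at most $r\|\bw_k'\|T\le CT$ in absolute value. So $\Gamma\le C\|\nabla f_k\|$, and Lemma~\ref{profile} applies. The origin is covered by continuity.

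\emph{Drift.} We have $|\varphi_R-\varphi_{R'}|\le3|R-R'|$ and $|R_{k+1}-R_k|\le1/N$. Also $\|\bw_{k+1}(r)-\bw_k(r)\|\le\pi/N$, and this difference vanishes unless $r\le q+1$ or round $k$ is in the last phase of an episode. In the latter case $R_k\le q+2$. In both cases $A_{R_k}(r)\le2q+4$, so $|\partial_c\varphi_{R_k}|\le C$.
\end{proof}

\subsection{The valley stays hidden}
Put $\delta=(2/e)^{5n/2}$.

\begin{lemma}\label{measure}
Let $\bv$ be uniform on the unit sphere of a $d$-dimensional subspace $E$. Let $\x$ be computed from independent randomness and at most $4n$ adaptively chosen linear measurements of $\bv$. Then $\Pr\{\ip{\bv}{\x}>\|\x\|/4\}\le\delta$.
\end{lemma}
\begin{proof}
Regard $\ip{\bv}{\x}$ as one more measurement. By projecting onto $E$, orthonormalising and padding, we obtain $5n$ adaptively chosen orthonormal measurement vectors in $E$ whose span contains $\pi_E\x$. Given the earlier results, the unmeasured component of $\bv$ is uniform on a sphere in the orthogonal complement of the earlier vectors. The results therefore have the same joint law as $5n$ fixed coordinates of $\bv$. The sum of their squares is at least $2\cdot5n/d$ with probability at most $(2/e)^{5n/2}$ \citep[Lemma~2.2]{dasgupta2003}. Since $10n/d\le1/16$, the claim follows from the Cauchy--Schwarz inequality.
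\end{proof}

Run an $\ell$-query algorithm on $(f_k)$. The answer to a query $(\x,\bu)$ depends on a hidden vector $\bv$ only through $\ip{\bv}{\x}$ and $\ip{\bv}{\bu}$, because the same is true of $t\mapsto f_k(\x+t\bu)$. After conditioning on the seed and on all other hidden vectors, Lemma~\ref{measure} therefore applies to $\bv$ whenever it can have entered at most $2n$ earlier answers.

\begin{lemma}\label{hidden}
If $C_0$ is large enough, then $\Pr\{\ip{\z^\tau}{\x_k}\le\|\x_k\|/4\}\ge1/2$ for every round $k$ of episode $\tau$ outside its last phase.
\end{lemma}
\begin{proof}
Consider a modified run with the same seed and hidden vectors. It receives true answers before episode $\tau$. In the rounds of episode $\tau$ that precede $k$, give the $t$-th query of each round the \emph{level} $j=\lceil t/n\rceil\le q$. A query $(\x,\bu)$ of level $j$ in round $k'$ is answered from $f_{k'}$ if $\|\x\|<j$. Otherwise it is answered from the radial function $B(\|\cdot\|)+R_{k'}-1$. In both cases the answer involves only $\bv_1(k'),\dots,\bv_j(k')$.

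Call a hidden vector \emph{guarded} at this query if it has a non-zero coefficient in one of $\bv_j(k'),\dots,\bv_{q+1}(k')$. At most $2q+2$ vectors are guarded. We claim that each can have entered at most $2n$ earlier answers of the modified run.
\begin{itemize}
\item If $N\ge2$, a phase contains at most $n$ queries. The vector $\bv_i^p$ appears only in phases $p-1$ and $p$. The vector $\z^\tau$ has entered answers only in the last phase of episode $\tau-1$.
\item If $N=1$, then $\theta=0$ in every round. The vector $\z^\tau$ has entered no answer, and $\bv_i^{k'}$ appears only in round $k'$. For $i\ge j$ it can have entered only the earlier answers of level $j$ in that round, and there are fewer than $n$ of these.
\end{itemize}

An episode contains $2SN\ell\le2\kappa m$ queries. By Lemma~\ref{measure}, outside an event of probability $(2\kappa m(2q+2)+1)\delta$, the modified run has two properties. Every query point $\x$ satisfies $\ip{\bv}{\x}\le\|\x\|/4$ for all its guarded vectors $\bv$, and the output satisfies $\ip{\z^\tau}{\x_k}\le\|\x_k\|/4$. The exceptional probability is at most $1/2$ when $m\ge C_0\log\kappa$ and $C_0$ is large.

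Suppose these properties hold, and consider a query of level $j$ with $r=\|\x\|\ge j$. The vector $\bw_{k'}(r)$ is a combination of at most four guarded vectors. Its coefficients are non-negative and their squares sum to one, so they sum to at most $2$. Hence $c\le1/2$. Since also $r\ge1$, all of $a,a',\chi,\chi'$ vanish at this point, and the radial answer is the true answer. By induction, the modified and the true runs coincide up to the output $\x_k$.
\end{proof}

\subsection{Scaling and conclusion}
At least half of the rounds in each episode satisfy $R_k\ge q+1+S/2$. Since $S\ge4$, none of them lies in the last phase. Take such a round and suppose $\ip{\z^\tau}{\x_k}\le\|\x_k\|/4$. If $\|\x_k\|\ge q+1$, then $c\le1/4$ and $f_k(\x_k)\ge R_k-1$. Otherwise $f_k(\x_k)\ge V(q+1)=R_k-q-\frac32$. Moreover $\|\x_k-R_k\z^\tau\|^2\ge\frac{15}{16}R_k^2$. By Lemma~\ref{hidden}, with probability at least $1/2$ we therefore have
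\begin{align}\label{lost}
f_k(\x_k)\ge S/4\qquad\text{and}\qquad\|\x_k-R_k\bv_{q+1}(k)\|\ge S/4 .
\end{align}
Let $P_k$ be the probability of \eqref{lost} given the hidden vectors. The reverse Fatou lemma gives $\E\limsup_K\frac1K\sum_{k<K}P_k\ge1/4$. So some fixed choice of the hidden vectors has $\limsup_K\frac1K\sum_{k<K}P_k\ge1/4$.

\emph{Large $\kappa$.} Choose $S=\lfloor\kappa/(2C_1^2)\rfloor-q-2$. For $\kappa$ above an absolute constant $\kappa_0$, this gives $S\ge\max\{4,\kappa/(4C_1^2)\}$. Put
\begin{align*}
\cL_k(\x)=\lambda f_k(\x/\sigma),\qquad\lambda=\eta N/C_1,\qquad\sigma^2=\eta N/\beta .
\end{align*}
By Lemma~\ref{regular}, these costs are $\beta$-smooth, change by at most $\eta$ per round, and have PL constant $\beta/(2C_1^2\bar R)\ge\mu$. An algorithm for $(\cL_k)$ is an algorithm for $(f_k)$ after rescaling. On the event \eqref{lost}, its gap is at least $\lambda S/4$ and its squared distance to the minimiser is at least $\sigma^2S^2/16$. Since $N\ge m/(4000\ell)$ and $\kappa^2/\beta=\kappa/\mu$, both claims of the theorem follow.

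\emph{The range $2\le\kappa\le\kappa_0$.} Use instead
\begin{align*}
f_k(\x)=\tfrac12\|\x\|^2-\epsilon(1-\|\x\|)_+^2\ip{\bv_1(k)}{\x},
\end{align*}
where the absolute constant $\epsilon\in(0,1/2]$ makes the second term $\frac13$-smooth. Then $f_k$ is $\frac43$-smooth and $\frac23$-strongly convex, and $|f_{k+1}-f_k|\le1/N$. By symmetry, and since $\nabla f_k(\bs0)=-\epsilon\bv_1(k)$, its minimiser is $r_0\bv_1(k)$ for an absolute constant $r_0>0$. The minimum value does not depend on $k$, and we subtract it.

Each of the at most two hidden vectors in $\bv_1(k)$ enters at most $2n$ answers before round $k$, and none if $N=1$. By Lemma~\ref{measure}, $\ip{\bv_1(k)}{\x_k}\le\|\x_k\|/2$ with probability at least $1-2\delta\ge1/2$. On this event the distance to the minimiser is at least $r_0/2$, and the gap is at least $r_0^2/12$. Scaling with $\lambda=\eta N$ and $\sigma^2=4\eta N/(3\beta)$ gives $\beta$-smooth costs with PL constant $\beta/2\ge\mu$. The reverse Fatou lemma completes the proof as before, since $\kappa\le\kappa_0$. \qed

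\begin{remark}
A single valley cost is easy to minimise. Its gradient at the origin is $-\bv_1(k)$. At the point $r\bv_j(k)$ with $\zeta(r-j)=\pi/4$, the non-radial part of the gradient is a negative multiple of $\bv_{j+1}(k)$. So $(q+1)m$ queries to a frozen $f_k$ locate its minimiser exactly, whatever the value of $\kappa$.
\end{remark}

\section{Proof of Theorem \ref{sum}}\label{app:sum}
We add to $g_k$ a large random linear term that masks the minimiser without moving it. Let $\delta=1/100$.

\emph{A family of subspaces.} Put $\z(t)=(1,t,\dots,t^{m-1})$, and identify $\bb\in\R^m$ with the polynomial $b(t)=\ip{\bb}{\z(t)}$. For $\theta\in[0,1]$, let $V_\theta=\{\z(\theta),\z'(\theta)\}^\perp$ be the polynomials with a double root at $\theta$. For a subspace $W$ with $1\le\dim W\le m-2$, set
\begin{align*}
\omega(W,\theta)=\min\{\|\pi_{V_\theta}\bu\|:\bu\in W,\ \|\bu\|=1\}.
\end{align*}
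Choose linearly independent $\bb_1,\bb_2\in W^\perp$. If $\omega(W,\theta)=0$, then $W$ contains a non-zero combination of $\z(\theta)$ and $\z'(\theta)$, so $b_1b_2'-b_2b_1'$ vanishes at $\theta$. This Wronskian is a non-zero polynomial. Hence $\omega(W,\cdot)$ has finitely many zeros. It follows that
\begin{align}\label{small}
\sup_W\ \mathrm{Leb}\{\theta\in[0,1]:\omega(W,\theta)\le\epsilon\}\longrightarrow0\qquad\text{as }\epsilon\downarrow0 .
\end{align}
Indeed, otherwise compactness of the Grassmannians gives $W_i\to W$ and $\epsilon_i\to0$ for which these sets have measure bounded away from zero. The points lying in infinitely many of the sets then have positive measure. By continuity of $\omega$ they are zeros of $\omega(W,\cdot)$, a contradiction.

\emph{The costs.} Draw $\theta\in[0,1]$ and $\nu\in\{0,1\}$ uniformly and independently, and put $\hat\z=\z(\theta)/\|\z(\theta)\|$. Given these, let $\bs\xi_0,\dots,\bs\xi_{K-1}$ be independent standard Gaussian vectors in $V_\theta$. Choose $D=D(m,K)$ so that the event $\mathcal V=\{\max_k\|\bs\xi_k\|\le D\}$ has probability at least $1-\delta$. Define
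\begin{align*}
b_k(t)=2m^3D(K-k)(t-\theta)^2+\xi_k(t)\quad(k<K),\qquad \bb_k=\bs0\quad(k\ge K).
\end{align*}
Taylor's theorem gives $|\xi_k(t)|\le m^3\|\bs\xi_k\|(t-\theta)^2$ on $[0,1]$. On $\mathcal V$ we thus have $b_k\ge b_{k+1}$ on $[0,1]$, and $\|\bb_k\|\le Y$ for some $Y=Y(m,K)$.

Let $\mathcal C$ be the closed convex cone generated by $\{\z(t):t\in[0,1]\}$. For a large $M$ chosen below, put
\begin{align*}
g_k(\x)=\tfrac12\|\x\|^2+\ip{M\bb_k-\nu\hat\z}{\x},\qquad h_k(\x)=2MY(K-k)_+\dist(\x,\mathcal C).
\end{align*}
Since $\nabla^2g_k=I_m$, we have $\frac12\cD_{h_k}(\cdot,1)=F_k$, so the costs are $(1,1)$-proximal PL. On $\mathcal V$ and for $k<K$,
\begin{align*}
\cL_k(\x)-\cL_{k+1}(\x)=M\big(\ip{\bb_k-\bb_{k+1}}{\x}+2Y\dist(\x,\mathcal C)\big)\ge0,
\end{align*}
because the linear term is $2Y$-Lipschitz and non-negative on $\mathcal C$. Equality holds at $\bs0$ and at $\hat\z$. Hence every $\cL_k$ has the same unique minimiser $\x^*=\nu\hat\z$ and the same minimum value as $\cL_K$, and $F_0(\bs0)=\nu/2$.

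\emph{The transcript.} Fix the algorithm's seed. The functions $h_k$ are not random. Each query in round $k$ can be answered from two linear measurements of $\bb_k-\nu\hat\z/M$, or from one if values are not returned. By giving the algorithm more information, we may assume that each round consists of $m-2$ measurements along adaptively chosen orthonormal vectors. Let $y_1,\dots,y_T$ be the results, where $T=K(m-2)$. Let $W_t$ be the span of the $t$-th measurement vector and the earlier ones of its round. It is determined by $y_1,\dots,y_{t-1}$.

Given $1\ge\epsilon_1\ge\dots\ge\epsilon_T>0$, call $(\theta,y_1,\dots,y_t)$ \emph{regular} if $|y_s|\le Y$ and $\omega(W_s,\theta)>\epsilon_s$ for all $s\le t$. Given $\theta$ and $\nu$, each result is conditionally Gaussian given the earlier ones. On regular prefixes, the joint density is the product of these conditional densities. It equals the Gaussian density that one obtains by fixing the realised measurement vectors in advance. The covariance of that Gaussian is block diagonal with blocks $A\pi_{V_\theta}A^T$, where the rows of $A$ are the measurement vectors of one round. This covariance is at least $\epsilon_t^2I$, so the density is at most $\epsilon_t^{-t}$.

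By Fubini's theorem, the probability that the prefix of length $t$ is regular but $\omega(W_{t+1},\theta)\le\epsilon_{t+1}$ is at most
\begin{align*}
(2Y/\epsilon_t)^t\,\sup_W\mathrm{Leb}\{\theta:\omega(W,\theta)\le\epsilon_{t+1}\},
\end{align*}
where the first factor is $1$ for $t=0$. By \eqref{small}, we can choose $\epsilon_1,\dots,\epsilon_T$ in turn so that each of these bounds is at most $\delta/T$. The choices depend only on $m$ and $K$. When $\nu=0$, the event $\mathcal V$ implies $|y_s|\le Y$ for all $s$. So, given $\nu=0$, the full transcript is regular with probability at least $1-2\delta$.

\emph{The two minimisers cannot be distinguished.} At a regular transcript, the Gaussian densities for $\nu=0$ and $\nu=1$ have the same covariance, which is at least $\epsilon_T^2I$. Their means differ by at most $\sqrt K/M$. The transcript and the mean for $\nu=0$ are bounded in terms of $m$ and $K$. Hence, for some $M=M(m,K)$, the density for $\nu=1$ is at least $1-\delta$ times the density for $\nu=0$. The two laws of $(\theta,y_1,\dots,y_T)$ therefore have a common part of mass at least $1-3\delta$.

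The output $\x_K$ is a function of the transcript, and $\min\{1,\|\x\|^2\}+\min\{1,\|\x-\hat\z\|^2\}\ge1/2$ for every $\x$. Consequently
\begin{align*}
\E\big\{\mathbf 1_{\mathcal V}\min\{1,\|\x_K-\x^*\|^2\}\big\}\ge\frac{1-3\delta}4-\delta>\frac15 .
\end{align*}
This holds for every seed. Averaging over the seed shows that some fixed instance in $\mathcal V$ has $\E\|\x_K-\x^*\|^2\ge1/5$. \qed

\section{Proof of Remark \ref{bounded}}\label{app:bounded}
The bounds give $2\mu F\le\cD_h(\cdot,\beta)\le(c_1+c_2)^2$, so $F$ is bounded on $\R^m$. The map $G(\x)=\prox_{h/\beta}(\x-\nabla g(\x)/\beta)$ is continuous, and $F(G(\x))\le(1-1/\kappa)F(\x)$ by Lemma~\ref{step}. Strong convexity of the proximal subproblem and the descent lemma give $\frac\beta2\|G(\x)-\x\|^2\le F(\x)$.

The iterates of $G$ therefore converge uniformly to a continuous map $P:\R^m\to\cX^*$ with $\sup_{\x}\|P(\x)-\x\|<\infty$. For any $\z$, the map $\x\mapsto\z+\x-P(\x)$ sends a large closed ball about $\z$ into itself. By Brouwer's theorem it has a fixed point, at which $P(\x)=\z$. Thus $\cX^*=\R^m$. \qed

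\end{document}
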